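# A tight iteration bound for the single-cut method in pseudolinear binary optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a quasiconvex objective, the cutting plane method of Bui, Lin and Loxton stops one step after it meets an optimal solution. We ask how long it takes to meet one. For pseudolinear objectives in $n$ binary variables, the method can need $2^{n-1}$ iterations. If every cut except the newest is discarded, however, then $O(n^2\log n)$ iterations suffice for every feasible set and every pseudolinear objective, and this order is best possible. This extends the strongly polynomial iteration bound of the Newton–Dinkelbach method from linear ratios to arbitrary monotone parametric weights.

## 1 Introduction

We study the binary problem

$$\max\ f(x)\quad\text{s.t.}\quad x\in C:=K\cap\{0,1\}^n, \tag{NP}$$

where $K\subset\mathbb R^n$ is a polytope, $C\ne\emptyset$, and $f$ is differentiable on a neighbourhood of $\operatorname{conv}C$. Every nonempty set of binary vectors can occur as $C$.

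Bui, Lin and Loxton [4] showed that Kelley's cutting plane method [13] solves (NP) under assumptions much weaker than concavity. Their method collects the tangent planes of $f$ at all points visited so far and maximizes the lower envelope of these planes over $C$. They also examined the first order test

$$\langle\nabla f(y),x-y\rangle\le0,\qquad\forall x\in C, \tag{1}$$

and obtained two complementary results.

1. If $f$ is quasiconvex, then every optimal $y$ passes the test. When their convergence condition holds, the method therefore stops one step after visiting an optimal solution [4, Corollary 2].
2. If $-f$ is pseudoconvex, then every $y\in C$ that passes the test is optimal [4, Corollary 4].

Pseudolinear functions [7, 14] have both properties, so for them a single cut decides optimality. How many iterations are needed to *reach* a point that passes the test?

The answer depends on whether old cuts are kept. If they are, the method can visit half of the cube, even without constraints (Theorem 1). If only the newest cut is kept, the worst-case number of iterations is

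$$\Theta(n^2\log n)$$

(Theorems 2 and 3). The upper bound involves no Lipschitz constant, optimality gap or encoding length.

The single-cut iteration itself is classical. It is the linearization procedure associated with the optimality conditions of Kortanek and Evans [14] (see [18]). To our knowledge, only finite termination was known for general pseudolinear objectives.

More is known when $f$ is a ratio of affine functions, in which case the iteration is the Newton–Dinkelbach method [9]. Radzik [16] bounded its length by $O(n^2\log^2n)$, and Wang, Yang and Zhang [19] by $O(n^2\log n)$. Dadush, Koh, Natura and Végh [8] obtained $O(n\log n)$ for a look-ahead variant. In that setting all gradients lie in a fixed plane, and the proofs analyse Newton's method on a convex or concave function of one variable. The gradients of a pseudolinear function can span $\mathbb R^n$, and that reduction is no longer available. Our proof uses only the fact that the level hyperplanes are nested within $\operatorname{conv}C$.

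Oracle bounds depending only on the dimension are also known for convex problems with binary optima [11, 12]. Those methods query fractional points and use lattice reduction. Our bounds concern the unmodified linearization procedure, and they count linear problems over $C$.

Section 2 describes the methods and gives the exponential example. Subsection 3.1 proves the upper bound, and Subsection 3.2 proves the matching lower bound. Section 4 treats nonsmooth parametric problems and shows that our hypothesis cannot be imposed at the binary points alone. Section 5 gives an application.

## 2 Basic methodology

Write $h_f(x,y):=f(y)+\langle\nabla f(y),x-y\rangle$. Given $x^0\in C$, the *tangent method* [4, Algorithm 1] chooses

$$x^k\in\arg\max_{x\in C}\ \min_{0\le j<k}h_f(x,x^j).$$

It stops when this maximum is no larger than the best objective value found. The *shifted method* [4, Algorithm 3] uses $\langle\nabla f(x^j),x-x^j\rangle$ in place of $h_f(x,x^j)$ and stops when a point is repeated. The tangent method is proved correct in [4] under the following assumption.

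**Condition 1.** $\ \max_{x\in C}\min_{y\in C}h_f(x,y)=\max_{x\in C}f(x)$.

Our upper bound needs only the next one.

**Condition 2.** For all $x,y\in\operatorname{conv}C$,

$$f(x)>f(y)\iff\langle\nabla f(y),x-y\rangle>0. \tag{2}$$

The forward implication is pseudoconvexity of $-f$, and the reverse implication is the first order form of quasiconvexity of $f$. A function is *pseudolinear* on a convex set if $f(x)-f(y)$ and $\langle\nabla f(y),x-y\rangle$ always have the same sign there (see [7]). Pseudolinearity on $\operatorname{conv}C$ thus implies Condition 2. The following standard construction supplies examples.

**Lemma 1.** *Let $X\subset\mathbb R^n$ be finite and let $I$ be an open interval. Let $F(x,t):=\langle c(t),x\rangle-b(t)$, where $c$ and $b$ are continuously differentiable on $I$. Suppose that, for each $x\in X$, the function $F(x,\cdot)$ has negative derivative on $I$ and has a zero in $I$. Then $F(x,f(x))=0$ defines a pseudolinear function $f$ on $\operatorname{conv}X$, and $\nabla f(y)$ is a positive multiple of $c(f(y))$.*

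*Proof.* Take $[t_-,t_+]\subset I$ containing the zeros for all $x\in X$ in its interior. As $F$ is affine in $x$, all $x$ near $\operatorname{conv}X$ satisfy $F(x,t_-)>0>F(x,t_+)$ and $\partial_tF(x,\cdot)<0$ on $[t_-,t_+]$. The implicit function theorem gives $f$, with

$$\nabla f(y)=c(f(y))/|\partial_tF(y,f(y))|.$$

Finally, $\langle c(f(y)),x-y\rangle=F(x,f(y))$ has the sign of $f(x)-f(y)$. ∎

Keeping only the newest cut gives the following method.

> **Algorithm 1: Single-cut method for (NP).**
>
> Take $x^0\in C$. For $k=0,1,2,\dots$:
>
> 1. Choose any $x^{k+1}\in\arg\max_{x\in C}\langle\nabla f(x^k),x\rangle$.
> 2. If $\langle\nabla f(x^k),x^{k+1}-x^k\rangle=0$, stop and return $x^k$.

**Proposition 1.** *Under Condition 2, Algorithm 1 returns an optimal solution $x^T$ for some finite $T$, and $f(x^0)<\dots<f(x^T)$.*

*Proof.* By (2), each iteration that does not stop increases $f$ strictly, and $C$ is finite. The returned point satisfies (1), so it is optimal by (2). ∎

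We next show that old cuts can cause an exponential delay.

**Theorem 1.** *Let $n\ge2$ and $C=\{0,1\}^n$. There are a smooth pseudolinear function $f$ on $[0,1]^n$ satisfying Condition 1 and a starting point such that the tangent and shifted methods first visit an optimal solution in iteration $2^{n-1}$.*

*Proof.* Put

$$v(x):=\sum_{i=1}^{n-1}2^{i-1}x_i,\qquad a(x):=2-2x_n+v(x),\qquad \rho(x):=\frac{a(x)}{1+v(x)}.$$

On $C$ we have $\rho\in[0,1)$ when $x_n=1$, and $\rho=1+1/(1+v)\in(1,2]$ when $x_n=0$. The origin is the only maximizer of $\rho$, and $x^0:=(0,\dots,0,1)$ is its only zero.

Let $\varphi$ be a smooth function with $\varphi'>0$ that fixes each point of the finite set $\rho(C)$. We require $\varphi'(0)=1$, and $\varphi'=M$ on the rest of $\rho(C)$. For $f:=\varphi\circ\rho$,

$$\langle\nabla f(y),x-y\rangle=\varphi'(\rho(y))\,\frac{1+v(x)}{1+v(y)}\,\bigl(\rho(x)-\rho(y)\bigr). \tag{3}$$

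Thus $f$ is pseudolinear and equals $\rho$ on $C$. For $y=x^0$, expression (3) equals $a(x)$. Choose $M$ so large that (3) exceeds $\max_Ca$ whenever $x,y\in C$, $y\ne x^0$ and $\rho(x)>\rho(y)$. Then $h_f(0,y)\ge2=f(0)$ for all $y\in C$. Since also $h_f(x,x)\le2$ on $C$, Condition 1 holds.

Suppose the best value visited so far is $\bar\rho<2$. For either method, the minimum of the cuts at $x$ equals $a(x)$ if $\rho(x)>\bar\rho$, and is at most $\bar\rho$ otherwise. Since $a(0)=2$, the next iterate maximizes $a$ over $\{x\in C:\rho(x)>\bar\rho\}$.

Hence $x^1_n=0$ and $v(x^1)=2^{n-1}-1$. Inductively, $x^k_n=0$ and $v(x^k)=2^{n-1}-k$. Before the origin is reached, every iterate is new and has value below $2$, while the model maximum is at least $2$. So neither method stops earlier. ∎

On this instance Algorithm 1 gives $x^2=0$, because all entries of $\nabla f(x^1)$ are negative.

## 3 Convergence results

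### 3.1 Convergence rate

We first isolate the properties of a run that the proof uses. A *chain of length $T$ in dimension $d$* consists of vectors $u_1,\dots,u_T\in\{0,1\}^d$ and linear forms $\ell_1,\dots,\ell_T$ on $\mathbb R^d$ such that $\gamma_k:=\ell_k(u_k)>0$ and, whenever the indices are in range,

$$\ell_k(u_l)\le\gamma_k,\qquad \ell_{k+1}(u_l)\le\ell_k(u_l),\qquad \ell_{k+1}(u_k)\le0. \tag{4}$$

These inequalities imply

$$0<\gamma_l\le\ell_k(u_l)\le\gamma_k\quad(k\le l),\qquad\qquad \ell_k(u_l)\le0\quad(k>l). \tag{5}$$

**Proposition 2.** *Suppose Condition 2 holds and Algorithm 1 returns $x^T$ with $T\ge1$. Then the vectors $u_k:=(1,x^k)$, $k=1,\dots,T$, form a chain in dimension $n+1$ with suitable linear forms.*

*Proof.* Let $g_k(x):=\langle\nabla f(x^{k-1}),x-x^{k-1}\rangle$ for $1\le k\le T$, and fix $k<T$. If $x\in\operatorname{conv}C$ and $g_k(x)\le0$, then $f(x)\le f(x^{k-1})<f(x^k)$, so $g_{k+1}(x)\le0$. The feasible linear program

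$$\max\{g_{k+1}(x):\ x\in\operatorname{conv}C,\ g_k(x)\le0\}$$

therefore has nonpositive value. By duality, there is $\lambda_k\ge0$ with $g_{k+1}\le\lambda_kg_k$ on $\operatorname{conv}C$. As $g_{k+1}(x^{k+1})>0$, we have $\lambda_k>0$.

Define $\ell_k(1,x):=g_k(x)/(\lambda_1\cdots\lambda_{k-1})$. This gives the second inequality in (4). The first holds because $x^k$ maximizes $g_k$ over $C$, and the third because $g_{k+1}(x^k)=0$. ∎

We will use the following case of Siegel's lemma twice.

**Lemma 2.** *For any $w_1,\dots,w_{2d}\in\{0,1\}^d$, there are integers $c_i$, not all zero, with $\sum_ic_iw_i=0$ and $\sum_i|c_i|\le L:=4d^2$.*

*Proof.* The $(2d+1)^{2d}$ combinations with coefficients in $\{0,\dots,2d\}$ take at most $(4d^2+1)^d$ values. So two of them coincide, and we take their difference. ∎

Fix a chain, and let $q:=\lfloor(T-1)/(2d)\rfloor$. For $s=1,\dots,q+1$, put

$$k_s:=2d(s-1)+1,\qquad\Gamma_s:=\gamma_{k_s}.$$

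By (5), the numbers $\Gamma_s$ are positive and nonincreasing. For $s\le q$, call the block $B_s:=\{k_s,\dots,k_{s+1}-1\}$ *steep* if $\Gamma_s>\frac{17}{16}\Gamma_{s+1}$, and *flat* otherwise. We count the two kinds separately.

The first count resembles Goemans' lemma on geometrically decreasing subset sums (see [16] and [8, Lemma 3.5]). Here, however, the linear form changes at every step.

**Proposition 3.** *Let $\kappa:=\lceil46\log_2(2d)\rceil$. There are fewer than $2d(\kappa+1)$ steep blocks.*

*Proof.* We claim that every block $B_s$ has a vector $w_s\in\{u_i:i\in B_s\}$ with

$$\ell_k(w_s)\le-\Gamma_{s+1}/L,\qquad\forall k\ge k_{s+1}. \tag{6}$$

Take a relation $\sum_{i\in B_s}c_iu_i=0$ from Lemma 2, and let $j$ be the *largest* index with $c_j\ne0$. Applying $\ell_j$ gives

$$\Gamma_{s+1}\le\gamma_j\le\sum_{i\in B_s,\ i<j}|c_i|\,|\ell_j(u_i)|.$$

By (5), $\ell_j(u_i)\le0$ for $i<j$. Hence $\ell_j(u_i)\le-\Gamma_{s+1}/L$ for one such $i$. The second inequality in (4) now yields (6) with $w_s:=u_i$.

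Suppose there are at least $2d(\kappa+1)$ steep blocks. Choose $s_1<\dots<s_{2d}$ with at least $\kappa$ steep blocks strictly between each two consecutive choices. Since $(17/16)^{46}>16$, we have $(17/16)^\kappa>L^2$. Therefore

$$\Gamma_{s_i+1}>L^2\,\Gamma_{s_{i+1}},\qquad i=1,\dots,2d-1.$$

Take a relation $\sum_ic_iw_{s_i}=0$ from Lemma 2, and now let $i$ be the *smallest* index with $c_i\ne0$. Then $i<2d$, because the vectors of a chain are nonzero. Let $\ell$ be the first form of the block $B_{s_{i+1}}$. By (6),

$$|\ell(w_{s_i})|\ge\Gamma_{s_i+1}/L>L\,\Gamma_{s_{i+1}}.$$

On the other hand, (5) gives $|\ell(w_{s_j})|\le\Gamma_{s_{i+1}}$ for $j>i$. The relation then gives $|\ell(w_{s_i})|\le L\,\Gamma_{s_{i+1}}$, a contradiction. ∎

In a flat block, $\gamma_k$ hardly changes. We show that the remaining vectors then lose either a dimension or a factor $2^d$ in volume.

**Proposition 4.** *There are at most $d-1+\frac12\log_2d$ flat blocks.*

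*Proof.* For an integer matrix $H$ with independent columns, let $\operatorname{ind}H$ be the greatest common divisor of its maximal minors. If $HR$ is another such matrix with $R$ square, then

$$\operatorname{ind}(HR)=|\det R|\operatorname{ind}H. \tag{7}$$

By Laplace expansion, appending an independent integer column replaces $\operatorname{ind}H$ by a positive multiple of itself.

Let $U_s:=\{u_l:l\ge k_s\}$. Let $\nu_s$ be the largest value of $\operatorname{ind}H$ over bases $H$ of $\operatorname{span}U_s$ drawn from $U_s$. The preceding observation and Hadamard's inequality give

$$d^{d/2}\ge\nu_1\ge\dots\ge\nu_{q+1}\ge1.$$

At most $d-1$ blocks have $\operatorname{span}U_s\ne\operatorname{span}U_{s+1}$. It therefore suffices to prove that every other flat block satisfies $\mu:=\nu_s/\nu_{s+1}\ge2^d$.

Fix such a block and scale all the forms so that $\Gamma_{s+1}=1$. Then $1\le\gamma_k\le\frac{17}{16}$ for $k\in B_s$. For these $k$, the form $p_k:=\ell_k-\ell_{k+1}$ is nonnegative on every $u_l$.

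Consider the $2d\times2d$ matrix $D:=(p_k(u_l))_{k,l\in B_s}$, and let $E$ be its strictly upper triangular part. Since $p_k(u_k)\ge\gamma_k\ge1$,

$$\det(D-E)\ge1. \tag{8}$$

Column $l$ of $E$ is nonnegative, and its sum telescopes to $\ell_{k_s}(u_l)-\gamma_l\le\frac1{16}$.

Let $b_1,\dots,b_r\in U_{s+1}$ be a basis attaining $\nu_{s+1}$, where $r\le d$. Write $u_l=\sum_iA_{il}b_i$ for $l\in B_s$. If a minor $\det A_{IJ}$ is nonzero, then exchanging the $b_i$ ($i\in I$) for the $u_l$ ($l\in J$) produces a basis drawn from $U_s$. By (7), every minor of $A$ thus has absolute value at most $\mu$. This includes the empty minor, which equals $1$.

Put $G_{ki}:=p_k(b_i)$, so that $D=GA$. Column $i$ of $G$ is nonnegative. By (5), its sum is $\ell_{k_s}(b_i)-\ell_{k_{s+1}}(b_i)\le\frac{17}{16}$.

Now apply the Cauchy–Binet formula to

$$D-E=\begin{bmatrix}G&-E\end{bmatrix}\begin{bmatrix}A\\ I_{2d}\end{bmatrix}.$$

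There are at most $\binom{3d}{2d}\le(27/4)^d$ terms. A maximal minor of the first factor uses at most $d$ columns of $G$. By Hadamard's inequality, its absolute value is at most $(17/16)^d(1/16)^d$. A maximal minor of the second factor is, up to sign, a minor of $A$. With (8), we obtain

$$1\le\mu\left(\frac{27}{4}\cdot\frac{17}{256}\right)^d<\mu\,2^{-d}.\qquad∎$$

**Theorem 2.** *Every chain in dimension $d$ has length at most $196\,d^2\log_2(2d)$. Consequently, under Condition 2, Algorithm 1 solves (NP) in at most*

$$200\,(n+1)^2\log_2(2n+2)$$

*iterations, for every starting point and every way of breaking ties.*

*Proof.* Propositions 3 and 4 give $q+1\le2d(\kappa+2)\le98\,d\log_2(2d)$, and $T\le2d(q+1)$. The algorithm performs $T+1$ iterations, so the second assertion follows from Proposition 2. ∎

**Remark 1.** Bùi and De Marchi [5] improve each iterate by local search before generating its cut. Theorem 2 remains valid if Algorithm 1 linearizes at any $y^k\in C$ with $f(y^k)\ge f(x^k)$. Indeed, define $g_{k+1}$ at $y^k$ in the proof of Proposition 2 and keep $u_k=(1,x^k)$. Then $g_{k+1}(x^k)\le0$, which is all that (4) requires.

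### 3.2 Tightness of the bound

We construct a run with $\Omega(n\log n)$ phases of $\Omega(n)$ iterations each.

The first lemma provides a separate scale for each phase. It expresses the known tightness of Goemans' lemma (see [16]). We include a proof based on the coin-weighing construction of Lindström [15] and Cantor and Mills [6], in the Fourier form used by Bshouty [3].

**Lemma 3.** *Let $N=2^m$ with $m\ge1$. There are an integer $S\in[mN/20,\,mN/2]$, a vector $w\in\mathbb R^N$, and $y_1,\dots,y_S\in\{0,1\}^N$ such that the numbers $\omega_s:=\langle w,y_s\rangle$ are positive and $\omega_s\ge48\,\omega_{s+1}$ for $s<S$.*

*Proof.* Index the coordinates by $z\in\{0,1\}^m$. List the nonempty subsets $I_1,\dots,I_{N-1}$ of $\{1,\dots,m\}$ by nondecreasing size, and let $\chi_a(z):=(-1)^{\sum_{i\in I_a}z_i}$.

For $1\le j\le|I_a|$, select $2^{j-1}$ strings of even weight in $\{0,1\}^{I_a}$. Let $y_{a,j}$ be the indicator of those $z$ whose restriction to $I_a$ was selected. For $b>a$ we have $I_b\not\subset I_a$, and so $\langle\chi_b,y_{a,j}\rangle=0$. Also, $\langle\chi_a,y_{a,j}\rangle=2^{m-|I_a|+j-1}$. Thus $w:=\sum_bM^b\chi_b$ satisfies

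$$\langle w,y_{a,j}\rangle=(1+o(1))\,M^a\,2^{m-|I_a|+j-1}\qquad(M\to\infty).$$

There are $\sum_a|I_a|=mN/2$ such numbers. For large $M$ they are positive, and in lexicographic order each is at least $3/2$ times its predecessor. Since $(3/2)^{10}>48$, it suffices to keep every tenth one and reverse the order. ∎

The second lemma provides the points visited within each phase. It is a hypergraph analogue of the graphs with many large induced matchings studied in [10, 17]. The proof combines Behrend's use of squared norms [2] with the coordinate matchings of the hypercube.

**Lemma 4.** *For all sufficiently large $N$, there are integers $t\ge N^{5/4}$ and $r\ge N/192$, and $48$-element sets $Z_{s,i}\subset\{1,\dots,N\}$ ($1\le s\le t$, $1\le i\le r$), with the following properties.*

1. *For each $s$, the sets $Z_{s,1},\dots,Z_{s,r}$ are pairwise disjoint. Denote their union by $V_s$.*
2. *If $s\ne s'$, then no $Z_{s,i}$ is contained in $V_{s'}$.*

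*Proof.* Let $m\ge2$ and $p:=m^3$. For $a\in\{0,\dots,m-1\}^m$, define the vectors $\hat a:=(a,\|a\|^2)$ and $\check a:=(-2a,1)$ in $\mathbb Z_p^{m+1}$. We have $\langle\hat b-\hat a,\check a\rangle=\|a-b\|^2$ in $\mathbb Z_p$, and $\|a-b\|^2<p$. Hence

$$\langle\hat b-\hat a,\check a\rangle=0\ \text{ in }\mathbb Z_p\quad\Longrightarrow\quad a=b. \tag{9}$$

Let $\delta_1(\alpha),\delta_2(\alpha),\delta_3(\alpha)\in\{0,\dots,m-1\}$ be the base-$m$ digits of a residue $\alpha\in\mathbb Z_p$.

The ground set consists of all tuples $(j,e,\sigma,\tau,v,\xi)$ with

$$j\in\{1,2,3,4\},\quad e\in\{1,2,3\},\quad\sigma,\tau\in\{0,1\},\quad v\in\mathbb Z_p^{m+1},\quad\xi=(\xi_0,\dots,\xi_{m-1})\in\{0,1\}^m.$$

Its size is $N_m:=48\,m^{3m+3}2^m$. As labels $s$ we use the $m^{4m}$ quadruples $(s_1,\dots,s_4)$ of vectors in $\{0,\dots,m-1\}^m$. As indices $i$ we use the $N_m/96$ pairs $(v_0,\zeta)\in\mathbb Z_p^{m+1}\times\{0,1\}^{m-1}$.

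The set $Z_{s,(v_0,\zeta)}$ has one tuple for each of the $48$ choices of $(j,e,\sigma,\tau)$. In that tuple,

- $v=v_0+\sigma\check s_j$, and
- $\xi$ is obtained from $\zeta$ by inserting the bit $\tau$ at position $\delta_e(\langle\hat s_j,v\rangle)$.

Given $s$, any one of these tuples determines $v_0$ and $\zeta$. This proves property 1. Note also that every tuple in $V_s$ satisfies

$$\xi_{\delta_e(\langle\hat s_j,v\rangle)}=\tau. \tag{10}$$

Suppose $Z_{s,(v_0,\zeta)}\subset V_{s'}$. Fix $j,e,\sigma$, and compare the two tuples with $\tau=0$ and $\tau=1$. They have the same $v$, and their strings $\xi$ differ only at position $\delta_e(\langle\hat s_j,v\rangle)$. By (10) for $s'$, the strings differ at position $\delta_e(\langle\hat s'_j,v\rangle)$. So these two digits are equal. This holds for all three digits, and therefore

$$\langle\hat s'_j-\hat s_j,\ v_0+\sigma\check s_j\rangle=0,\qquad\sigma=0,1.$$

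Subtracting the two equations and applying (9) gives $s_j=s'_j$ for each $j$. This proves property 2.

Given a large $N$, take the largest $m$ with $N_m\le N$. Use $\lfloor N/N_m\rfloor$ disjoint copies of the construction, all with the same labels. Both properties persist, and $r=\lfloor N/N_m\rfloor N_m/96\ge N/192$. Finally, $\log N<\log N_{m+1}=(3+o(1))\,m\log m$, so $m^{4m}\ge N^{5/4}$ for large $N$. ∎

**Theorem 3.** *There is an absolute constant $c_*>0$ with the following property. For every sufficiently large $n$, there are a set $C\subset\{0,1\}^n$, a smooth pseudolinear function $f$ on $[0,1]^n$, and a starting point for which Algorithm 1 takes at least $c_*n^2\log_2n$ iterations, however ties are broken.*

*Proof.* Let $N$ be the largest power of two with $3N\le n$, so that $N>n/6$. We use $3N$ coordinates. The others are zero on $C$ and are ignored by $f$. Apply Lemmas 3 and 4, noting that $S\le t$ for large $N$. Set $\omega_0:=48\,\omega_1$.

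**The feasible set.** Write $x=(z^0,z^1,y)$, with three parts of length $N$. In phase $s\in\{1,\dots,S\}$, call $z^{s\bmod2}$ the *active* part and the other $z$-part the *passive* part. Let $x_{s,i}$ have the indicator of $Z_{s,i}$ as its active part, zero as its passive part, and $y=y_s$.

List these points in lexicographic order of $(s,i)$ as $x^1,\dots,x^T$. Then

$$T=Sr\ge N^2\log_2N/3840.$$

Put $x^0:=0$ and $C:=\{x^0,\dots,x^T\}$.

**The gradients.** Let $\beta_j:=3-j/r\in[2,3)$ for $1\le j\le r$. If $k$ corresponds to $(s,i)$, define $c_k\in\mathbb R^{3N}$ as follows.

- On the active part, it equals $\beta_j\omega_{s-1}/48$ on $Z_{s,j}$ for each $j\ge i$, and $\omega_s/48$ elsewhere.
- On the passive part, it equals $\omega_{s-1}/48$.
- On the $y$-part, it equals $-w$.

We verify three properties.

*(a) $c_{k+1}\le c_k$ coordinatewise.* Within a phase, only the entries on $Z_{s,i}$ change, and they fall to $\omega_s/48$. On passing from phase $s$ to phase $s+1$, the formerly active entries are at least $\omega_s/48$ and become $\omega_s/48$. The formerly passive entries change from $\omega_{s-1}/48$ to at most $3\omega_s/48$.

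*(b) $\langle c_{k+1},x^k\rangle=0$ for $1\le k<T$.* If $x^k=x_{s,i}$, then the $48$ entries of $c_{k+1}$ on the $z$-support of $x^k$ all equal $\omega_s/48$. This is also true when $i=r$. The $y$-part contributes $-\omega_s$.

*(c) $x^k$ is the unique maximizer of $\langle c_k,\cdot\rangle$ over $C$, and the maximum is positive.* Its value is $\beta_i\omega_{s-1}-\omega_s>\omega_{s-1}$. We compare this with the other points.

- The point $x^0$ and the points $x_{s,j}$ with $j<i$ have value $0$.
- The points $x_{s,j}$ with $j>i$ have value $\beta_j\omega_{s-1}-\omega_s$, where $\beta_j<\beta_i$.
- A point from a phase of the opposite parity has value less than $\omega_{s-1}$.
- For a point from another phase of the same parity, Lemma 4 places one of its $48$ elements outside $V_s$. Its value is therefore less than

$$\tfrac{47}{48}\beta_i\omega_{s-1}+\tfrac1{48}\omega_s\le\beta_i\omega_{s-1}-\omega_s,$$

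where we used $\beta_i\omega_{s-1}/48\ge2\omega_s$.

**The objective.** Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$, $\psi>0$ on $(0,\infty)$, and $\psi=1$ on $[1,\infty)$. For $\eta>0$ and $\theta\in\mathbb R$, put

$$c(\theta):=c_T+\sum_{k=2}^T\psi(k-\theta)(c_{k-1}-c_k),\qquad F(x,\theta):=\langle c(\theta),x\rangle-\eta\theta.$$

Then $c$ is bounded, $c(k)=c_k$ for $1\le k\le T$, and $c(0)=c_1$. By (a), $\partial_\theta F\le-\eta$ on the cube. Lemma 1, with $X$ the set of all binary vectors, yields a smooth pseudolinear function $f$ on the cube.

We have $f(x^0)=0$, so $c(f(x^0))=c_1$. For $2\le k\le T$ and $\theta\in[k-1,k]$, property (b) gives

$$F(x^{k-1},\theta)=\psi(k-\theta)\,\langle c_{k-1},x^{k-1}\rangle-\eta\theta.$$

This is negative at $\theta=k$. By (c), it is positive at any fixed $\theta\in[k-1,k)$ once $\eta$ is small. Thus $f(x^{k-1})\to k$ and $c(f(x^{k-1}))\to c_k$ as $\eta\downarrow0$.

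By (c), we can therefore fix $\eta$ so that, for every $k=1,\dots,T$, the point $x^k$ is the unique maximizer of $\langle\nabla f(x^{k-1}),\cdot\rangle$ over $C$. Algorithm 1 then visits $x^0,x^1,\dots,x^T$ in order. ∎

**Remark 2.** Theorem 3 concerns Algorithm 1 on the full pseudolinear class. It makes no assertion about ratios of affine functions or about other algorithms.

## 4 Extensions and limitations of Algorithm 1

### 4.1 Nonlinear parametric problems

Derivatives entered the upper bound only in the construction of a chain. For implicitly defined objectives they are unnecessary.

**Corollary 1.** *Let $I$ be an interval, and let $c:I\to\mathbb R^n$ and $b:I\to\mathbb R$ be arbitrary functions. Suppose that, for each $x\in C$, the function $F(x,t):=\langle c(t),x\rangle-b(t)$ is strictly decreasing in $t$ and has a zero $f(x)$. Starting from $x^0\in C$, set*

$$t_k:=f(x^k),\qquad x^{k+1}\in\arg\max_{x\in C}\langle c(t_k),x\rangle,$$

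*and stop when $F(x^{k+1},t_k)=0$. This procedure stops within $200(n+1)^2\log_2(2n+2)$ iterations, and at that point $t_k=\max_Cf$.*

*Proof.* If $F(x^{k+1},t_k)>0$, then $t_{k+1}>t_k$. Otherwise $F(x,t_k)\le0$ on $C$, so $t_k$ is the optimal value. Up to termination, $u_k:=(1,x^k)$ and $\ell_k(1,x):=F(x,t_{k-1})$ satisfy (4). Theorem 2 applies. ∎

For affine $c$ and $b$, this procedure is the Newton–Dinkelbach method. Corollary 1 shows that monotonicity in the parameter is enough for a strongly polynomial iteration bound. The instances of Theorem 3 have this form, so the order of the bound is again exact.

### 4.2 Imposing Condition 2 at binary points only

The correctness of the tangent method requires inequalities only between binary points [4, Corollary 3]. One might hope that the same is true of Theorem 2. The following construction, based on the standard low-rank approximation of the greater-than matrix (see [1] for approximate rank), shows that it is not.

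**Proposition 5.** *For infinitely many $n$, there is an instance of (NP) such that Condition 1 holds, (2) holds for all $x,y\in C$, and Algorithm 1 takes $2^{\Omega(n^{1/4})}$ iterations.*

*Proof.* After an affine change of variables, we may use coordinates in $\{-1,1\}$. Fix $m\ge1$. By Hoeffding's inequality and a union bound, for some $D=\Theta(m^3)$ there are $e_0,\dots,e_{2^m-1}\in\{-1,1\}^D$ with

$$|\langle e_a,e_b\rangle|\le\frac{D}{5(m+2)}\qquad(a\ne b).$$

Let $n:=mD$. For $0\le l<2^m$, let $x^l$ consist of the parts $e_{\lfloor l/2^j\rfloor}$, $j=0,\dots,m-1$. Let $C$ be the set of these points.

The inner product of part $j$ with $e_a/D$ approximates the indicator of the dyadic interval $\{l:\lfloor l/2^j\rfloor=a\}$ to within $1/(5(m+2))$. The set $\{l:l>k\}$ is a disjoint union of at most $m$ such intervals. Hence there is a vector $c_k$ with

$$\Bigl|\langle c_k,x^l\rangle-\bigl(\mathbf 1_{l>k}+\mathbf 1_{l=k+1}+\tfrac12\mathbf 1_{l=k}\bigr)\Bigr|\le\tfrac15,\qquad\forall l.$$

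It follows that $\langle c_k,x^l-x^k\rangle$ is negative for $l<k$ and at least $1/10$ for $l>k$. For $k<2^m-1$, its unique maximum is at $l=k+1$.

Choose a smooth $f$ with $f(x^k)=k$ and $\nabla f(x^k)=10\cdot2^mc_k$ for all $k$. Then (2) holds on $C$. Every tangent plane is at least $2^m-1$ at the optimal solution $x^{2^m-1}$, so Condition 1 holds. Started at $x^0$, Algorithm 1 visits all $2^m$ points. ∎

## 5 Example: maximizing the internal rate of return

Suppose project $i$ costs $p_i>0$ now and pays $q_{ij}\ge0$ in year $j=1,\dots,H$, with at least one payment positive. Let $C\subset\{0,1\}^n\setminus\{0\}$ describe the admissible portfolios. The *internal rate of return* $f(x)$ of a portfolio is the solution $t>-1$ of

$$\sum_{i=1}^nc_i(t)\,x_i=0,\qquad c_i(t):=\sum_{j=1}^H\frac{q_{ij}}{(1+t)^j}-p_i.$$

Each $c_i$ decreases strictly from $+\infty$ to $-p_i$, so Corollary 1 applies. The algorithm discounts all projects at the rate of return of the current portfolio, selects an admissible portfolio of largest net present value, and repeats.

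When $H=1$, the objective is a ratio of linear functions and the earlier bounds [16, 19] apply. For longer horizons the vectors $c(t)$ need not lie in a plane. Corollary 1 shows that, in exact arithmetic, the procedure still finds an optimal portfolio in $O(n^2\log n)$ rounds, independently of the horizon and the cash flows. If the portfolios are the spanning trees or the perfect matchings of a graph, each round consists of one scalar equation and one maximum weight spanning tree or matching problem.
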